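\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\band}{\mathsf{cap}}
\newcommand{\E}{\mathbb{E}}

\title{Throughput-Optimal Bandwidth Fee Mechanisms\\ under Excess Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fassman, Kelkar, Marsh, and Wu (2026) introduced bandwidth fee mechanisms and gave a greedy posted-price mechanism that is incentive compatible for each user and each validator. With unlimited demand and $k$ attesters per transaction, it approximates the optimal throughput $\OPT$ at the posted prices within a factor of $2k+1$, up to an additive term. This guarantee requires capacity to be the bottleneck. They left open the case in which the budget is the bottleneck.

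We give randomized polynomial-time mechanisms with the same prices and incentive properties that reach $\OPT$ under excess demand, whichever constraint binds. Let $n$ be the number of eligible bids.
\begin{itemize}
\item For arbitrary cost shapes, provided a single transaction can be served on its own, our first mechanism commits exactly $\OPT$ transactions with probability tending to one as $n\to\infty$. It needs no fines if every validator has the capacity to source one transaction.
\item For convex shapes, our second mechanism, which fines missed work, commits $\OPT$ transactions with certainty once $n\ge\kappa\cdot\OPT$. At every demand it commits, in expectation, at least a $(1-1/\kappa)/\ln\kappa$ fraction of $\min\{n,\OPT\}$. The constant $\kappa$ depends only on public parameters and can be taken to be $3$ for a common linear shape.
\item For fixed $k$, both demand requirements are nearly tight in the worst case among posted-price mechanisms that select eligible bids uniformly. Some excess demand is necessary in the worst case for every mechanism that treats equal bids equally.
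\end{itemize}
\end{abstract}

\section{Introduction}

Many blockchain protocols distribute a transaction and certify its availability before consensus orders it. This step uses validator bandwidth, a resource outside the scope of the usual transaction fee mechanisms~\cite{Rou21,CS23}. Fassman, Kelkar, Marsh, and Wu~\cite{FKMW26} proposed \emph{bandwidth fee mechanisms} (BFMs) to price it. A planner gives each accepted transaction a route, consisting of one source and $k$ attesters chosen from $m$ validators. Validator $i$ has a private capacity and incurs cost $c_ig_i(x)$ for $x$ units of bandwidth. The \emph{shape} $g_i$ is public and the scalar $c_i$ is private.

They prove strong impossibility results against coalitions, and therefore aim for incentive compatibility against one user (UIC) and against one validator ($1$-VIC). Their main positive result~\cite[Theorem~1.3]{FKMW26} is that a \emph{greedy-route} mechanism has both properties. It charges $b$ per committed transaction and pays validator $i$ the amount $\tau g_i(x)$ for $x$ units of work.

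\paragraph{The throughput gap.}
Let $\OPT$ be the largest number of transactions that can be routed at these prices within the capacities and the budget. With infinitely many eligible bids, the greedy-route mechanism commits at least
\begin{equation}\label{eq:old}
\frac{\OPT}{2k+1}-\frac{(k+1)m}{2k+1}
\end{equation}
transactions, provided that every route is blocked by some capacity when it stops~\cite[Section~6.3]{FKMW26}. This is the \emph{capacity-limited} regime. A guarantee for the remaining, \emph{cost-congested} regime is posed there as an open problem. We know of no later improvement.

A sharper analysis cannot close this gap. The greedy rule can lose a factor of $k+1$ in the first regime and an unbounded factor in the second, even with linear shapes (Section~\ref{sec:overview}). Simply computing an optimal allocation does not work either, since a validator can then profit from fake bids~\cite[Section~2.3]{FKMW26}.

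\subsection{Our Contributions}

We show that optimal allocation becomes incentive compatible when the number of transactions is limited by a suitable random \emph{quota}. Our mechanisms are \emph{uniform posted-price} BFMs: they keep the fee $b$ and the rewards $\tau g_i$, and they serve a uniformly random subset of the bids that are at least $b$. We call these bids \emph{eligible} and their number $n$ the \emph{demand}.

\paragraph{Optimal throughput for arbitrary shapes.}
Call a profile of validator types \emph{live} if a single transaction can be routed within the capacities and the budget. Let
\[
\eta:=\min\Bigl\{1,\ \frac{\tau}{b}\min_i g_i(1)\Bigr\}.
\]

\begin{theorem}[Arbitrary shapes]\label{thm:main}
Let $K(n)\ge1$ be nondecreasing, with $K(n)/n$ nonincreasing. There is a polynomial-time uniform posted-price BFM that satisfies UIC and $1$-VIC and has the following guarantee. On every live profile, it commits exactly $\OPT$ transactions with probability at least $K(n)/(1+K(n))$ whenever
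\[
n\ \ge\ \frac{4K(n)}{\eta}\cdot\OPT^2\cdot\log_2^2(4\,\OPT).
\]
If all true capacities are at least $k+1$, the mechanism needs no negative rewards. Otherwise it uses a fine for missed work.
\end{theorem}

With $K(n)=\sqrt n$, the expected throughput tends to $\OPT$ as $n\to\infty$. Every instance covered by~\eqref{eq:old} is live or has $\OPT=0$: the first route that greedy accepts shows liveness, and if it accepts none in the capacity-limited regime, then no route fits the capacities. So in the limit of unlimited demand, the factor $2k+1$ becomes $1$ and the additive loss disappears. The same guarantee holds on all live cost-congested instances. On a profile that is not live, no UIC uniform posted-price BFM commits anything (Theorem~\ref{thm:lb-posted}). The limiting throughput is therefore the best possible in this class on \emph{every} profile.

\paragraph{Linear demand for convex shapes.}
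When the shapes are convex, every profile with $\OPT\ge1$ is live, and much less demand suffices. Call $\kappa>1$ a \emph{share bound} if no allocation that respects the budget pays one validator more than a $1-1/\kappa$ fraction of the fees. For convex shapes, $\kappa=1/(k\eta)$ is a share bound whenever any nonempty allocation respects the budget. If all validators have the same linear shape, $\kappa=3$ is a share bound.

\begin{theorem}[Convex shapes]\label{thm:convex}
Suppose all shapes are convex, and let $\kappa$ be a share bound. There is a polynomial-time uniform posted-price BFM, with a fine of $b$ per missed transaction, that satisfies UIC and $1$-VIC and has the following guarantees on every profile.
\begin{enumerate}
\item If $n\ge\kappa\cdot\OPT$, it commits exactly $\OPT$ transactions with probability one.
\item For every $n$, its expected throughput is at least $\frac{1-1/\kappa}{\ln\kappa}\min\{n,\OPT\}$.
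\end{enumerate}
\end{theorem}

For the canonical shape $g_i(x)=x$, this is a $1.65$-approximation at every demand, for all $k$ and $m$, and it is exactly optimal once $n\ge3\,\OPT$.

\paragraph{Excess demand is necessary.}
Both theorems ask for more bids than can be served. We show that this is unavoidable in the worst case.

\begin{theorem}[Informal: lower bounds on demand]\label{thm:lb-intro}
Among uniform posted-price BFMs that satisfy UIC and $1$-VIC:
\begin{enumerate}
\item for some nonconvex shapes and live profiles, committing a constant fraction of $\OPT$ in expectation requires demand $\Omega(\OPT^2)$;
\item for some convex shapes with share bound $\kappa=1/(k\eta)$, committing $\OPT$ with certainty requires demand at least $\kappa(\OPT-1)/3$.
\end{enumerate}
For some convex shapes, no $1$-VIC BFM that treats equal bids equally can guarantee $\OPT$ at demand $(m-k)\OPT-1$, whatever its payments and rewards.
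\end{theorem}

\paragraph{Comparison with the greedy-route mechanism.}
Our mechanisms give up some features of the greedy rule. They are randomized, and their incentive guarantees hold in expectation over the planner's coins, as the definition in~\cite{FKMW26} allows. They need the whole batch of bids and cannot be run in a streaming manner. At low demand they may serve fewer transactions than greedy does. The fines, where used, are permitted by the model and never occur in an honest execution, but the greedy rule does without them.

\subsection{Additional Related Work and Future Directions}

\smallskip\noindent{\bf Bandwidth and transaction fee mechanisms.}
The model, the prices, and the integer program defining $\OPT$ come from~\cite{FKMW26}. So do the use of monotone workloads to elicit capacities and the option, raised there in a footnote, of checking attestations before paying a validator. Uniform selection among eligible bids appears in the MPC-assisted mechanisms of Shi, Chung, and Wu~\cite{SCW23}. Their diluted posted-price auction also leaves capacity unused and offsets the revenue from fake bids against their fees. In that setting the supply is a known block size. Here it is privately reported, and a change in demand can move rewards from one validator to another. Bahrani and Durvasula~\cite{BD24} study a general two-sided market of users and nodes, and obtain efficiency at pure Nash equilibria of a different game.

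\smallskip\noindent{\bf Procurement and randomized auctions.}
Iyengar and Kumar~\cite{IK08} study procurement from suppliers with private costs and capacities. Making an optimal allocation monotone by consistent tie-breaking is a standard device, used for instance by Archer and Tardos~\cite{AT01}. Log-uniform randomization appears in the consensus estimates of Goldberg and Hartline~\cite{GH03}. Our contribution is the design of the quota distributions, their analysis against joint deviations, and the lower bounds.

\smallskip\noindent{\bf Future directions.}
We do not know whether Theorem~\ref{thm:convex} holds without fines, or whether the logarithmic factor in Theorem~\ref{thm:main} is needed. Also, one validator's failure can cost its honest partners their rewards and expose them to fines. It would be interesting to combine optimal throughput with protection against such harm, in the spirit of~\cite{ZPW26}.

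\section{Technical Overview}\label{sec:overview}

\paragraph{Where greedy loses.}
The greedy-route mechanism scans routes lexicographically. It takes copies of a route while they fit and each adds at most $b$ to the total reward. A source spends $k+1$ units of bandwidth and an attester spends one. In both examples below, every $c_i$ is less than $\tau$.

First let $m=k+1$, $g_i(x)=x$, and $b\ge(2k+1)\tau$. Give validator $1$ capacity $(k+1)L$ and the others very large capacities. Greedy exhausts validator $1$ as a source and commits $L$ transactions. Using it as an attester gives $\OPT=(k+1)L$.

Next let $m=3$ and $k=1$, with capacities $(2L+4,2,L)$ and
\[
\tau g_1(x)=\tau g_2(x)=\frac{bx}{4},\qquad \tau g_3(x)=\Bigl(\frac12+\frac1{2L}\Bigr)bx .
\]
Greedy takes two copies of the route $(1;\{2\})$ and nothing else. The leftover budget $b/2$ would cover the deficit on $L$ copies of $(1;\{3\})$, and $\OPT=L+2$. On this instance Theorem~\ref{thm:convex} applies with $\kappa=4$.

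\paragraph{A random quota.}
Fix a quota $y$ and choose the best allocation of at most $y$ transactions. If ties are broken consistently, validators report truthfully. The difficulty is that a validator's reward can jump when $y$ changes, so setting $y=n$ invites fake bids. We instead draw $y$ from a distribution that moves slowly with $n$. A validator that raises the demand from $n$ to $n'$ owns a fraction $\delta=1-n/n'$ of the eligible bids, and so owes a $\delta$ fraction of the expected fees. We move the distribution just slowly enough for this charge to cancel the gain.

\paragraph{Evading the charge.}
A validator sees the assignment before it does any work. It can then block a fake transaction on one of its own routes, and a blocked transaction pays nothing. Fake bids and dissemination must therefore be analyzed together.

The mechanism for convex shapes removes this option with a fine. The mechanism for arbitrary shapes withholds the validator's reward instead. Suppose the validator would earn $r\le bY$ from an allocation of $Y$ transactions, of which $F$ are its fakes. Even if it may walk away for free, it gets at most
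\[
\max\{r-bF,\,0\}\ \le\ r\,(1-F/Y).
\]
It thus loses a $\delta$ fraction of its earnings in expectation, and the weight of each quota may grow in proportion to $n$. Proportional growth cannot start from zero, so we also keep some weight on the quota $y=1$. There, injection carries a definite loss: the validator either pays the fee or forfeits the reward for at least one unit of work. This loss pays for starting all the larger quotas.

\section{Models and Definitions}

We write $z^+=\max\{z,0\}$. Running times count an evaluation of $g_i$, an arithmetic operation, or a random draw as one step.

\subsection{The Bandwidth Fee Game}

We use the single-round model of~\cite{FKMW26}, with $1\le k<m$. Validator $i$ has type $(c_i,\band_i)$, where $c_i>0$. Its shape $g_i$ is continuous and strictly increasing, with $g_i(0)=0$. A route $(s;A)$ has a source $s$ and a set $A\subseteq[m]\setminus\{s\}$ of $k$ attesters. It puts load $k+1$ on $s$ and load $1$ on each attester.

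Validators report types and users submit bids. The planner then draws its coins and assigns routes, and the validators disseminate. A transaction is committed when all its assigned attesters have signed it and its source has submitted the certificate. In honest executions, a BFM must meet three requirements. Only committed transactions pay, and none pays more than its bid. Assigned loads respect the reported capacities, and expected rewards cover the reported costs. Total rewards do not exceed total payments. Negative rewards are allowed.

A user's utility is its value if its real transaction is committed, minus all its payments. A validator that spends $x$ units has utility equal to its reward, minus $c_ig_i(x)$, minus the payments for its fake bids. If $x>\band_i$, it crashes and has utility $-\infty$. A strategic player may misreport and inject fake bids after seeing all other reports and bids. A strategic validator may also deviate in dissemination after seeing the assignment.

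Honest validators spend bandwidth only on assigned transactions and sign only data they have received. Hence, when only validator $i$ deviates:
\begin{itemize}
\item[(D1)] every assigned transaction whose route avoids $i$ is committed;
\item[(D2)] if every assigned transaction whose route contains $i$ is committed, then $i$ has spent at least its assigned load.
\end{itemize}
We say that $i$ \emph{completes} if the hypothesis of (D2) holds, and \emph{defaults} otherwise.

\subsection{Incentive Compatibility and Throughput}

A BFM is \emph{UIC} (respectively \emph{$1$-VIC}) if, for all true values and types, no single user (respectively validator) can raise its expected utility by deviating while everyone else is honest.

Fix $0<\tau<b$. A \emph{plan} $P$ is a multiset of routes. Write $|P|$ for its size and $\beta_i(P)$ for the total load it puts on $i$, and let $r_i(P):=\tau g_i(\beta_i(P))$. The plan is \emph{affordable} if $\sum_i r_i(P)\le b|P|$. It is \emph{feasible} for a profile if it is affordable and every $i$ with $\beta_i(P)>0$ has $c_i\le\tau$ and $\beta_i(P)\le\band_i$. The largest size of a feasible plan is $\OPT$, which is the benchmark $\OPT_\tau$ of~\cite{FKMW26}. A profile is \emph{live} if it has a feasible plan of size one.

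\begin{definition}[Uniform posted-price BFM]\label{def:upp}
Such a BFM draws a plan $P$ that is feasible for the reported profile and has $|P|\le n$. The distribution of $P$ depends only on the validators' reports and the demand $n$. The routes of $P$ are assigned to distinct eligible bids uniformly at random. Each committed transaction pays $b$, and each validator $i$ that completes receives $r_i(P)$.
\end{definition}

Every such mechanism meets the three requirements above. The definition leaves the reward of a defaulting validator open. For a fixed profile and $n\ge1$, let $x(n):=\E|P|/n$ be the probability that a given eligible bid is served.

\begin{lemma}\label{lem:uic}
A uniform posted-price BFM is UIC if and only if $x(n)$ is nonincreasing in $n$ for every profile.
\end{lemma}

\begin{proof}
Consider a user with value $v$ who faces $n-1$ other eligible bids. Its honest utility is $(v-b)^+x(n)$. If its real bid is ineligible, its utility is at most zero. If its real bid is eligible and it adds $f\ge0$ eligible fakes, its utility is $(v-b-fb)\,x(n+f)$. When $x$ is nonincreasing, this is at most the honest utility. When $x(n+f)>x(n)$, it exceeds the honest utility for large $v$.
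\end{proof}

\section{Impossibility of Optimal Throughput at Low Demand}\label{sec:lb}

This section proves the formal version of Theorem~\ref{thm:lb-intro}. Every deviation used here disseminates honestly, so the bounds hold even with fines.

\subsection{Uniform Posted-Price Mechanisms}

\begin{theorem}\label{thm:lb-posted}
Let $L\ge k+1$ be an integer. The following hold for uniform posted-price BFMs.
\begin{enumerate}
\item A UIC mechanism commits nothing on a profile that is not live.
\item There are shapes with $\eta=1/(4k+2)$ and a live profile with $\OPT=L$ on which every UIC mechanism has expected throughput at most $n/(L-1)$, for all $n\ge L-1$.
\item For each $\kappa\ge(2k+1)/k$, there are convex shapes with $1/(k\eta)=\kappa$ and a profile with $\OPT=L$ on which a $1$-VIC mechanism can commit $\OPT$ with certainty only if $n\ge\kappa(L-1)/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
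\emph{Part 1.} Here $x(1)=0$, so $x(n)=0$ for all $n$ by Lemma~\ref{lem:uic}.

In the other two parts, let $c_i<\tau$ for $i\le k+1$ and $c_i>\tau$ for $i>k+1$. Every route of a feasible plan then contains all of $1,\dots,k+1$. Let $\tau g_i(x)=\varepsilon x$ for $i\ge2$, with $\varepsilon$ chosen below.

\emph{Part 2.} Put $\varepsilon=b/(4k+2)$ and
\[
\tau g_1(x)=\varepsilon x+\frac{bL}{2}\min\{1,(x-1)^+\}.
\]
Give validator $1$ capacity $L$ and the others capacity $(k+1)L$. A single route with validator $1$ as an attester has total reward $b/2$, so the profile is live. A plan of size $Y\ge2$ on these validators has total reward $b(Y+L)/2$, so it is affordable exactly when $Y\ge L$. Validator $1$ limits the size to $L$, and size $L$ is attained with source $2$. The feasible sizes are therefore $0$, $1$, and $L$. Hence $x(L-1)\le1/(L-1)$, and Lemma~\ref{lem:uic} gives the claim.

\emph{Part 3.} Put $\varepsilon=b/(k\kappa)\le b/(2k+1)$ and
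\[
\tau g_1(x)=\varepsilon x+\bigl(b-(2k+1)\varepsilon\bigr)L\,\bigl(x-(k+1)L+1\bigr)^+ .
\]
Give validator $1$ capacity $(k+1)L$ and cost $c_1=\tau(k+1)\varepsilon/(bL)$. Give the others capacity $L$. No plan of size greater than $L$ fits, and the only plan of size $L$ that fits has validator $1$ as the source of every route. Its total reward is $bL$, so $\OPT=L$. It pays validator $1$ the amount $(b-k\varepsilon)L$, for work that costs it at most $c_1bL/\tau=(k+1)\varepsilon$.

Suppose this plan is chosen with certainty at demand $n$, so that $n\ge L$. Let there be $L-1$ real eligible bids. The honest utility of validator $1$ is at most $(k+1)\varepsilon(L-1)$. If it raises the demand to $n$, its expected fees are $bL(1-(L-1)/n)$. So $1$-VIC requires
\[
(b-k\varepsilon)L-(k+1)\varepsilon-bL\Bigl(1-\frac{L-1}{n}\Bigr)\le(k+1)\varepsilon(L-1).
\]
This rearranges to $n\ge\frac{b(L-1)}{(2k+1)\varepsilon}=\frac{k}{2k+1}\kappa(L-1)\ge\kappa(L-1)/3$.
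\end{proof}

\subsection{General Mechanisms}

Call a BFM \emph{symmetric} if equal bids are committed with equal probability in honest executions.

\begin{theorem}\label{thm:lb-general}
Let $m\ge k+2$. There are convex shapes such that every symmetric $1$-VIC BFM fails, on some profile, to commit $\OPT$ transactions with certainty when it receives $(m-k)\OPT-1$ bids equal to $b$.
\end{theorem}

\begin{proof}
Let $h=m-k$, $L=h(k+1)+1$, and $N=hL-1$. Since $bL/N>b/h$, we can choose $0<\varepsilon<b/(2k+1)$ and $0<c<\tau$ with
\begin{equation}\label{eq:small}
bL/N-(2k+1)\varepsilon L-cbL/\tau>b/h .
\end{equation}
Let $\tau g_i(x)=\varepsilon x$ for $i\le k$, and let
\[
\tau g_i(x)=\varepsilon x+\bigl(b-(2k+1)\varepsilon\bigr)L\,(x-k-1)^+\qquad\text{for } i>k .
\]
In the \emph{base profile}, validators $i\le k$ have type $(c,(k+1)L)$ and the others have type $(c,k+1)$.

Fix $i>k$ and change only its type, to $(\tau,k+2)$. Every route uses at least one of the last $h$ validators, whose capacities now sum to $L$. So at most $L$ transactions fit, and committing $L$ forces load $k+2$ on $i$. Routes with source $1$ and attesters $2,\dots,k$ plus one further validator achieve size $L$ with total reward $bL$. Thus $\OPT=L$, and
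\[
bL-(2k+1)\varepsilon L\ \le\ \tau g_i(k+2)\ \le\ bL .
\]

Suppose that, for each $i>k$, the mechanism commits $L$ transactions with certainty on this profile and $N$ bids equal to $b$. Then the expected reward of $i$ is at least $\tau g_i(k+2)$, and by symmetry each bid pays at most $bL/N$ in expectation.

Now let $i$ have true type $(c,k+2)$, and let there be one user, with value $b$. By reporting $(\tau,k+2)$ and injecting $N-1$ bids equal to $b$, validator $i$ obtains at least the left side of~\eqref{eq:small}. By $1$-VIC, its honest utility exceeds $b/h$. With one bid, no load exceeds $k+1$. So type $(c,k+1)$ can obtain this same utility by reporting $(c,k+2)$, and its honest utility also exceeds $b/h$.

Hence, at the base profile with one user, each of $h$ validators has expected reward greater than $b/h$, and the others have nonnegative expected reward. The user pays at most $b$, so the budget is violated.
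\end{proof}

\section{Dyadic-Quota Posted-Price Mechanism}\label{sec:dyadic}

This section proves Theorem~\ref{thm:main}.

\subsection{The Mechanism}

The \emph{count vector} of a plan is $(B_1,A_1,\dots,B_m,A_m)$, where validator $i$ is the source of $B_i$ routes and an attester on $A_i$ routes. It determines the size, the loads, and the rewards, so we identify plans that have the same count vector. Order plans by decreasing size, then by increasing total reward, and then lexicographically by count vector. This order does not depend on the reports. For an integer $y\ge0$, let $P(y)$ be the first feasible plan of size at most $y$.

For $j\ge1$, define
\[
\omega_j:=\frac{\eta}{2^j\,j(j+1)},\qquad
\lambda_j(n):=\omega_j\Bigl(\frac{n}{2^j}-1\Bigr)^+,\qquad
Q_j(n):=\min\{K(n),\lambda_j(n)\}.
\]
Set $\omega_0:=0$ and $Q_0(n):=K(n)$. Note that $\sum_j2^j\omega_j=\eta$. For $j\ge0$, let
\[
p_j(n):=Q_j(n)-Q_{j+1}(n).
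\]
Since $\lambda_j(n)$ is nonincreasing in $j$ and vanishes when $2^j\ge n$, the weights $p_j(n)$ are nonnegative and sum to $K(n)$. They vanish when $2^j>n$.

\begin{mdframed}
\textbf{Dyadic-Quota Posted-Price}
\begin{itemize}
\item \textbf{Allocation.} If $n=0$ or the reported profile is not live, route nothing. Otherwise draw $J\ge0$ with
\[
\Pr[J=j]=\frac{\mathbf 1_{\{j=0\}}+p_j(n)}{1+K(n)},
\]
and assign the routes of $P=P(2^J)$ to uniformly random distinct eligible bids.
\item \textbf{Payment.} A committed transaction pays $b$.
\item \textbf{Reward.} Validator $i$ receives $r_i(P)$ if it completes and $0$ if it defaults.
\end{itemize}
If true capacities below $k+1$ are possible, a validator that defaults when $J=0$ is also fined $bn(1+K(n))$.
\end{mdframed}

\subsection{Incentive Compatibility of the Dyadic-Quota Mechanism}

We first show that misreporting does not help at a fixed quota. We then bound how fast the weights move with the demand.

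\begin{lemma}[Reports]\label{lem:report}
Fix $y$ and the reports of all validators other than $i$. Let $P$ be the plan $P(y)$ under the true type $(c_i,\band_i)$, and let $P'$ be the plan $P(y)$ under any other report. If $c_i\le\tau$ and $\beta_i(P')\le\band_i$, then $P'$ is feasible under the true type and $r_i(P')\le r_i(P)$.
\end{lemma}

\begin{proof}
Affordability does not depend on the reports, and the other validators' constraints are unchanged. So $P'$ is feasible under the true type. Suppose $\beta_i(P)<\beta_i(P')$. The other report permits the positive load $\beta_i(P')$, so it also permits $\beta_i(P)$. Both plans are then feasible under both reports. Each is the first feasible plan under one of the reports, so $P=P'$, a contradiction.
\end{proof}

\begin{lemma}[Weights]\label{lem:weights}
Let $1\le n\le n'$ and $\delta=1-n/n'$. For any numbers $z_j\in[0,2^j]$,
\[
(1-\delta)\sum_{j\ge0}p_j(n')z_j\ \le\ \delta\eta+\sum_{j\ge0}p_j(n)z_j .
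\]
\end{lemma}

\begin{proof}
We show that $(p_j(n)+\omega_j)/n$ is nonincreasing in $n$. The ratio $K(n)/n$ is nonincreasing and $\lambda_{j+1}(n)/n$ is nondecreasing. So $(K(n)-\lambda_{j+1}(n))^+/n$ is nonincreasing, which settles $j=0$. For $j\ge1$ we have $p_j=\min\{\lambda_j-\lambda_{j+1},(K-\lambda_{j+1})^+\}$, and therefore
\[
\frac{p_j(n)+\omega_j}{n}
=\min\Bigl\{\omega_j\max\Bigl\{\frac1{2^j},\frac1n\Bigr\}-\frac{\lambda_{j+1}(n)}{n},\
\frac{(K(n)-\lambda_{j+1}(n))^++\omega_j}{n}\Bigr\}.
\]
Both terms are nonincreasing.

It follows that $(1-\delta)p_j(n')\le p_j(n)+\delta\omega_j$. Multiply by $z_j$, sum over $j$, and use $\sum_j\omega_jz_j\le\eta$.
\end{proof}

\begin{lemma}\label{lem:dyadic-uic}
The mechanism satisfies UIC.
\end{lemma}

\begin{proof}
If the profile is not live, then $x(n)=0$ for all $n$. Otherwise let $z_j=|P(2^j)|$, so that $z_0=1$, and let $S(n)=1+\sum_jp_j(n)z_j$. For $n\le n'$, Lemma~\ref{lem:weights} and $\eta\le1$ give $(n/n')S(n')\le S(n)$. Hence $x(n)=S(n)/\bigl(n(1+K(n))\bigr)$ is nonincreasing, and Lemma~\ref{lem:uic} applies.
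\end{proof}

\begin{lemma}\label{lem:dyadic-vic}
The mechanism satisfies $1$-VIC.
\end{lemma}

\begin{proof}
Fix validator $i$ with true type $(c_i,\band_i)$, and let $n$ be the number of real eligible bids. Its honest utility is nonnegative. Put $\varphi=1-c_i/\tau$. By (D2), if $i$ completes a plan $P'$, then its reward minus its cost is at most $\varphi r_i(P')$. If it defaults, its utility is at most zero. So no deviation helps when $c_i\ge\tau$, and we may assume $0<\varphi<1$.

Consider any deviation, and condition on its report and its fake bids. Let $n'\ge n$ be the resulting demand. If $n'=0$ or the reported profile is not live, the deviation has utility at most zero. Otherwise put $\delta=1-n/n'$. Let $P'_j$ and $P_j$ be the plans $P(2^j)$ under the reported and true types, and put $\rho_j=r_i(P_j)$. Let $u_j$ be the expected utility of the deviation given $J=j$. Its dissemination may depend arbitrarily on the assignment.

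\emph{Step 1: we may assume $\beta_i(P'_0)\le\band_i$.}
The plan $P'_0$ is a single route, so this is automatic when $\band_i\ge k+1$. Otherwise the fine is in force. If $\beta_i(P'_0)>\band_i$, then $i$ crashes or defaults whenever $J=0$, an event of probability at least $1/(1+K(n'))$. Unless it crashes, its expected fine is then at least $bn'$. Its reward never exceeds $bn'$, so such a deviation has utility at most zero.

By Lemma~\ref{lem:report}, $P'_0$ is now feasible under the true type. In particular, the true profile is live.

\emph{Step 2: for every $j\ge0$,}
\begin{equation}\label{eq:each}
u_j\le(1-\delta)\varphi\rho_j .
\end{equation}
Let $Y=|P'_j|\ge1$, and let $F$ be the number of fake bids that receive a route. Uniform selection gives $\E F=\delta Y$. Suppose $i$ completes without crashing. Then $\beta_i(P'_j)\le\band_i$ by (D2), and all $F$ fakes are committed by (D1). Its utility is at most
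\[
\varphi r_i(P'_j)-bF\ \le\ \varphi r_i(P'_j)\,(1-F/Y)\ \le\ \varphi\rho_j\,(1-F/Y).
\]
The first inequality uses $\varphi r_i(P'_j)\le bY$, and the second uses Lemma~\ref{lem:report}. The last expression is nonnegative, so it also bounds the utility when $i$ defaults or crashes. Taking expectations proves~\eqref{eq:each}. If $n=0$, then $\delta=1$ and the proof is finished, so assume $n\ge1$.

\emph{Step 3: at quota one,}
\begin{equation}\label{eq:one}
u_0\le\varphi(\rho_0-\delta\eta b).
\end{equation}
If the route of $P'_0$ contains $i$, then Step~1 and Lemma~\ref{lem:report} give $\rho_0\ge\tau g_i(1)\ge\eta b$, and \eqref{eq:one} follows from~\eqref{eq:each}. If the route avoids $i$, then $i$ earns nothing, and by (D1) it pays $b$ with probability $\delta$. So $u_0\le-\delta b$, which again implies~\eqref{eq:one}.

\emph{Step 4: summing over quotas.}
Affordability gives $\rho_j/b\in[0,2^j]$. By \eqref{eq:each}, \eqref{eq:one}, and Lemma~\ref{lem:weights} with $z_j=\rho_j/b$, the deviation has expected utility
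\begin{align*}
\frac{u_0+\sum_jp_j(n')u_j}{1+K(n')}
&\le\varphi\cdot\frac{\rho_0-\delta\eta b+(1-\delta)\sum_jp_j(n')\rho_j}{1+K(n')}\\
&\le\varphi\cdot\frac{\rho_0+\sum_jp_j(n)\rho_j}{1+K(n')}
\ \le\ \varphi\cdot\frac{\rho_0+\sum_jp_j(n)\rho_j}{1+K(n)} .
\end{align*}
Since the true profile is live, the last expression is the honest utility.
\end{proof}

\subsection{Throughput}

\begin{lemma}\label{lem:dyadic-through}
On a live profile, if $n\ge4K(n)\eta^{-1}\OPT^2\log_2^2(4\,\OPT)$, then the mechanism commits exactly $\OPT$ transactions with probability at least $K(n)/(1+K(n))$.
\end{lemma}

\begin{proof}
Let $j=\lfloor\log_2\OPT\rfloor+1\ge1$. Then $\OPT<2^j\le2\,\OPT$ and $j+1\le\log_2(4\,\OPT)$. Since $K(n)/\eta\ge1$,
\[
n\ \ge\ \frac{K(n)}{\eta}4^j(j+1)^2\ \ge\ 2^j+\frac{K(n)}{\eta}4^jj(j+1)\ =\ 2^j\Bigl(1+\frac{K(n)}{\omega_j}\Bigr).
\]
So $\lambda_j(n)\ge K(n)$, and $\Pr[J\ge j]=Q_j(n)/(1+K(n))=K(n)/(1+K(n))$. When $J\ge j$, the quota exceeds $\OPT$, so $|P(2^J)|=\OPT$.
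\end{proof}

\subsection{Polynomial-Time Implementation}

There may be exponentially many routes, but we only need to optimize over count vectors.

\begin{lemma}\label{lem:poly}
For arbitrary shapes, $P(y)$ can be computed in time polynomial in $m$ and $y$.
\end{lemma}

\begin{proof}
We claim that nonnegative integers $(B_i,A_i)_{i\in[m]}$ form the count vector of a plan of size $Y$ if and only if
\begin{equation}\label{eq:counts}
\sum_iB_i=Y,\qquad\sum_iA_i=kY,\qquad B_i+A_i\le Y\ \text{ for all }i .
\end{equation}
Necessity is clear. For sufficiency, form a bipartite multigraph between the validators and the roles $0,1,\dots,k$. Join $i$ to role $0$ by $B_i$ edges. Give $i$ a further $A_i$ edges, and distribute these $kY$ edges so that each of the roles $1,\dots,k$ receives $Y$. The maximum degree is $Y$. By K\H{o}nig's edge-coloring theorem, the edges of a bipartite multigraph of maximum degree $Y$ split into $Y$ matchings, which can be found in polynomial time~\cite[Chapter~20]{Sch03}. Every role has degree exactly $Y$, so each matching covers all roles. Each matching is thus a route, with role $0$ as the source.

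Now fix $Y\le y$. Call a pair $(B_i,A_i)$ \emph{allowed} for $i$ if $B_i+A_i\le Y$ and its load $(k+1)B_i+A_i$ is permitted by the report of $i$. Let $D[i,B,A]$ be the least total reward of validators $i,\dots,m$ over allowed pairs that sum to $(B,A)$, or $+\infty$ if there are none. Set $D[m+1,0,0]=0$, and set all other entries with first index $m+1$ to $+\infty$. Then
\[
D[i,B,A]=\min_{(B_i,A_i)\text{ allowed}}\Bigl\{\tau g_i\bigl((k+1)B_i+A_i\bigr)+D[i+1,B-B_i,A-A_i]\Bigr\}.
\]
By~\eqref{eq:counts}, a feasible plan of size $Y$ exists exactly when $D[1,Y,kY]\le bY$. Each table has $O(mkY^2)$ entries with $O(Y^2)$ choices per entry, so all tables take $O(mky^5)$ time. Take the largest feasible $Y$. For $i=1,\dots,m$ in turn, choose the lexicographically first minimizing pair. This gives the count vector of $P(y)$, and the edge coloring gives its routes.
\end{proof}

The quota never exceeds $n$, and liveness is decided by computing $P(1)$. Lemmas~\ref{lem:dyadic-uic}--\ref{lem:poly} therefore prove Theorem~\ref{thm:main}.

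\section{Sliding-Quota Mechanism for Convex Shapes}\label{sec:convex}

This section proves Theorem~\ref{thm:convex}. All shapes are now convex. Recall that $\kappa>1$ is a share bound if $r_i(P)\le(1-1/\kappa)\,b|P|$ for every affordable plan $P$ and every $i$. This condition does not involve private types.

\subsection{The Mechanism}

\begin{mdframed}
\textbf{Sliding-Quota Posted-Price}\\
Parameter: a share bound $\kappa$.
\begin{itemize}
\item \textbf{Allocation.} If $n=0$, route nothing. Otherwise draw $T\in[n/\kappa,n]$ with density $1/(t\ln\kappa)$. Round it randomly to $y\in\{\lfloor T\rfloor,\lceil T\rceil\}$ so that $\E[y\mid T]=T$. Assign the routes of $P=P(y)$ to uniformly random distinct eligible bids.
\item \textbf{Payment.} A committed transaction pays $b$.
\item \textbf{Reward.} Validator $i$ receives $r_i(P)$ if it completes. If it defaults, it receives nothing and is fined $b$ for each uncommitted transaction whose route contains it.
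\end{itemize}
\end{mdframed}

Since $y\le n$, the mechanism runs in polynomial time by Lemma~\ref{lem:poly}. Convexity enters only through the next two lemmas.

\begin{lemma}[Share bounds]\label{lem:share}
If some nonempty plan is affordable, then $1/(k\eta)$ is a share bound. If all validators have the same linear shape, then $3$ is a share bound.
\end{lemma}

\begin{proof}
Convexity gives $\tau g_i(x)\ge x\,\tau g_i(1)\ge\eta bx$ for every integer $x\ge0$. An affordable nonempty plan therefore forces $(2k+1)\eta\le1$, so $1/(k\eta)>1$. Each route puts load at least $k$ on validators other than $i$. In an affordable plan $P$ they receive at least $k\eta b|P|$, which leaves at most $(1-k\eta)b|P|$ for $i$.

With a common linear shape, rewards are proportional to loads. No validator carries more than a $(k+1)/(2k+1)\le2/3$ fraction of the total load.
\end{proof}

\begin{lemma}[No gaps]\label{lem:gaps}
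For every profile and every integer $y\ge0$, we have $|P(y)|=\min\{y,\OPT\}$. Consequently,
\[
\E\bigl[\,|P(y)|\bigm|T=t\,\bigr]=\min\{t,\OPT\}.
\]
\end{lemma}

\begin{proof}
It suffices to find a feasible plan of each size $y\le\OPT$. Let $P$ be feasible with $|P|=\OPT$. For each validator used by $P$, price one unit of its load at $r_i(P)/\beta_i(P)$. The prices of the routes of $P$ sum to $\sum_ir_i(P)\le b|P|$. So the plan $P'$ formed by the $y$ cheapest routes has total price at most $by$. Convexity and $g_i(0)=0$ give
\[
r_i(P')\le\beta_i(P')\cdot\frac{r_i(P)}{\beta_i(P)} ,
\]
so $P'$ is affordable. Its loads are at most those of $P$, so it is feasible.

The second claim holds because $t\mapsto\min\{t,\OPT\}$ is affine between consecutive integers.
\end{proof}

By Lemma~\ref{lem:gaps} and the substitution $t=ns$, the expected throughput at demand $n$ is
\begin{equation}\label{eq:mean}
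\E|P|=\frac1{\ln\kappa}\int_{1/\kappa}^1\min\Bigl\{n,\frac{\OPT}{s}\Bigr\}\,ds .
\end{equation}

\subsection{Incentive Compatibility of the Sliding-Quota Mechanism}

\begin{lemma}\label{lem:slide-ic}
The mechanism satisfies UIC and $1$-VIC.
\end{lemma}

\begin{proof}
By~\eqref{eq:mean}, $\E|P|/n$ is nonincreasing in $n$. So UIC follows from Lemma~\ref{lem:uic}.

For $1$-VIC, fix validator $i$. As in Lemma~\ref{lem:dyadic-vic}, we may assume $\varphi=1-c_i/\tau>0$, and we condition on the report and the fake bids. Let $n$ be the real demand and $n'$ the total demand. The case $n'=0$ is trivial, so let $n'\ge1$. Put $\delta=1-n/n'$ and $\sigma=1-1/\kappa$. Let $P(y)$ refer to the true profile, and let $P'(y)$ and $\OPT'$ refer to the reported profile.

Define $G(y)=\varphi r_i(P'(y))$ if $\beta_i(P'(y))\le\band_i$, and $G(y)=0$ otherwise. Each fake bid that receives a route costs $i$ the amount $b$. Indeed, either it is committed and pays the fee, or by (D1) its route contains $i$ and $i$ is fined for it. So if $F$ fakes receive routes, the utility of $i$ is at most $G(y)-bF$, however it disseminates. By Lemma~\ref{lem:report} and the share bound,
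\begin{equation}\label{eq:two}
G(y)\le\varphi r_i(P(y))\qquad\text{and}\qquad G(y)\le\sigma b\,|P'(y)| .
\end{equation}

Let $v(t)=\E[\varphi r_i(P(y))\mid T=t]\ge0$. This function does not depend on the demand. Let $h(t)=\min\{t,\OPT'\}/t$, which is nonincreasing. By Lemma~\ref{lem:gaps} and uniform selection,
\[
\E\bigl[\,|P'(y)|\bigm|T=t\,\bigr]=t\,h(t)\qquad\text{and}\qquad\E[F\mid T=t]=\delta\,t\,h(t).
\]
Put $\ell=n'/\kappa$ and $\mu=\max\{n,\ell\}$. Use the first bound in~\eqref{eq:two} when $T\le\mu$ and the second when $T>\mu$. The deviation has expected utility at most
\begin{equation}\label{eq:three}
\frac1{\ln\kappa}\left(\int_\ell^\mu\frac{v(t)}{t}\,dt+\sigma b\int_\mu^{n'}h(t)\,dt-\delta b\int_\ell^{n'}h(t)\,dt\right).
\end{equation}
Since $h$ is nonincreasing, its average over $[\mu,n']$ is at most its average over $[\ell,n']$. Also $n'-\mu\le\delta n'$ and $n'-\ell=\sigma n'$. Hence
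\[
\int_\mu^{n'}h(t)\,dt\ \le\ \frac{\delta}{\sigma}\int_\ell^{n'}h(t)\,dt ,
\]
and the last two terms of~\eqref{eq:three} have nonpositive sum.

If $\mu=\ell$, the first term vanishes and the deviation has utility at most zero. Otherwise $[\ell,\mu]\subseteq[n/\kappa,n]$, and \eqref{eq:three} is at most $\frac1{\ln\kappa}\int_{n/\kappa}^{n}v(t)\,dt/t$, which is the honest utility.
\end{proof}

\subsection{Throughput}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Lemma~\ref{lem:slide-ic} gives the incentive properties, and Lemma~\ref{lem:poly} gives the running time. If $n\ge\kappa\cdot\OPT$, then $T\ge\OPT$. As $\OPT$ is an integer, $y\ge\OPT$, and so $|P(y)|=\OPT$ with probability one. For every $n$, the integrand in~\eqref{eq:mean} is at least $\min\{n,\OPT\}$. Therefore
\[
\E|P|\ \ge\ \frac{1-1/\kappa}{\ln\kappa}\,\min\{n,\OPT\}.\qedhere
\]
\end{proof}

\end{document}
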